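\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Transaction costs in large rank-based markets]{Optimal growth under transaction costs in large rank-based markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the two leading terms of the maximal growth rate of a long-only investor who pays proportional transaction costs in a large equity market. The market is a stationary mean-field Atlas model with $N$ stocks, independent Brownian noises, and rank-dependent drifts and volatilities. In the closed market the investor may hold all $n=N$ stocks, and we assume that the smallest ones have the highest expected return. In the open market only the largest $n=N^{\gamma+o(1)}$ stocks may be held, where $0<\gamma<1$. For each fixed cost $c$, the optimal growth rate over all adapted strategies is $m_*-(cH+o(1))/\log n$. Here $m_*$ is the frictionless limit, and $H$ is an explicit function of the volatility and the Pareto exponent in one tail of the capital distribution. The constant $H$ is approached by equal-weighted portfolios whose size is an explicit power of $n$ and which are rebalanced at intervals close to $(\log n)/H$. When the volatility is constant and $c>0$, portfolio maps traded at a fixed frequency can approach $m_*$ if and only if the market is open and its large stocks obey Zipf's law.
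\end{abstract}

\keywords{stochastic portfolio theory, transaction costs, rank-based model, open market, functionally generated portfolio, capital distribution, Zipf's law}

\maketitle

\section{Introduction}\label{sec:intro}

A central message of stochastic portfolio theory \cite{F02} is that a stable capital distribution can be turned into growth by systematic rebalancing. Rebalancing is costly, and the gains are sensitive to the cost \cite{RX20}. Campbell and Wong \cite{CW22} optimized over rank-based portfolios with additive generating functions and traded them every five days among the 100 largest US stocks. Their best portfolio lost essentially all of its terminal advantage over the index at a cost of $0.3\%$. They left open how often one should rebalance, and how to account in the optimization for costs and for changes in the list of constituents. Behind these questions is a more basic one: how much growth can \emph{any} strategy retain after costs in a large market with a stable capital distribution?

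Without frictions much is known. Robust growth-optimal portfolios are characterized in \cite{IL22,KR21}, open markets are studied in \cite{KK21}, and growth rates of particular portfolios in large rank-based models are computed in \cite{BS26,BFK05,JR15}. Frictions have recently entered the theory through price impact \cite{I25} and through a quadratic trading penalty in the allocation between two given portfolios \cite{CSW26}. With proportional costs, maximizing growth is a singular control problem whose dimension increases with the number of stocks \cite{AST01}. It can be solved for one risky asset \cite{TKA88}. For several assets, explicit results mostly take the form of expansions as the cost tends to zero in a fixed dimension \cite{ELM18,PST15}.

We keep the cost fixed and let the number of stocks grow. The market is the mean-field Atlas model of \cite{JR15}, and the investor may hold either all stocks or only the largest ones. Let $n$ be the number of available stocks, and suppose that selling one dollar of a stock buys $e^{-c}$ dollars of another. Under Assumptions \ref{ass:stable} and \ref{ass:setting}, the maximal growth rate relative to the market is
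\begin{equation}\label{eqn:intro}
\frac{\sigma_*^2}{2}(1-\alpha)-\frac{\sigma_*^2}{2}\max\{1,(1-\alpha)^2\}\,\frac{c}{\log n}+o\Big(\frac1{\log n}\Big).
\end{equation}
Here $\sigma_*$ is the volatility and $\alpha$ the signed Pareto exponent in the relevant tail of the capital distribution. The upper bound covers all long-only strategies, which may trade continuously and depend on the whole past. The matching strategy tells the investor which stocks to hold, how many, and for how long. To our knowledge, this is the first asymptotically sharp solution of the growth problem with proportional costs in a rank-based model. For constant volatility we also determine when the format used in \cite{CW22}, a function of the current market weights traded at a fixed frequency, can reach even the first term of \eqref{eqn:intro}. For $c>0$ this happens exactly when $\alpha=1$, which is Zipf's law. A different characterization of Zipf's law in Atlas models is given in \cite{FF20}.

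In \cite{CW22} the dimension is reduced by restricting the generating function to be a sum over stocks. We use such a sum on the dual side, where it bounds the wealth of every strategy. Our sum is a weighted version of Fernholz's diversity function, applied to the investor's holdings, with exponent close to $1-c/\log n$. Its derivatives play the role of shadow prices \cite{KM10}, and the use of an exponent just below one recalls the fractional moment method \cite{KP76}. The lower bound rests on a law of large numbers for sums of random exponentials, whose threshold is familiar from the random energy model \cite{BBM05,D81}. That redistribution among many independent stocks brings growth close to the expected return was observed, without costs, in \cite{MMZ98}.

Section \ref{sec:market} describes the market and the admissible strategies. Section \ref{sec:problem} formulates the optimization problem and states the main results, Theorems \ref{thm:value}, \ref{thm:rule} and \ref{thm:maps}. Section \ref{sec:tails} collects estimates on the capital distribution. The first two theorems are proved in Section \ref{sec:analysis} and the third in Section \ref{sec:maps}. Section \ref{sec:conclusion} discusses what remains open, and the Appendix proves the estimates of Section \ref{sec:tails}.

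\section{Rank-based markets with transaction costs}\label{sec:market}

\subsection{The market model}
The model is specified by a growth rate $g$ and a volatility $\sigma$, both functions of the relative rank $u\in[0,1]$. The largest stocks correspond to $u=0$.

\begin{assumption}\label{ass:stable}
The functions $g,\sigma:[0,1]\to\mathbb{R}$ are Lipschitz and $\sigma>0$. With $G(u)=\int_0^u g$, we have $G(1)=0$, $G<0$ on $(0,1)$, and $g(0)<0<g(1)$.
\end{assumption}

For $1\le k\le N$ put
\[
g_k=N\big(G(\tfrac kN)-G(\tfrac{k-1}N)\big),\qquad \sigma_k=\sigma(\tfrac kN),\qquad m_k=g_k+\tfrac12\sigma_k^2.
\]
The capitalizations $X_i=e^{Z_i}$, which we also take as the prices, satisfy
\begin{equation}\label{eqn:sde}
\dd Z_i(t)=g_{r_i(t)}\,\dd t+\sigma_{r_i(t)}\,\dd B_i(t),\qquad 1\le i\le N.
\end{equation}
Here $r_i(t)$ is the rank of stock $i$, with rank $1$ the largest and ties broken by index. The process $(B_1,\dots,B_N)$ is a standard Brownian motion for a filtration $(\mathcal{F}_t)$ satisfying the usual conditions. Thus $m_k$ is the expected rate of return at rank $k$. Equation \eqref{eqn:sde} has a unique weak solution \cite{BP87}.

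Write $\bar Z=\frac1N\sum_iZ_i$ and $Y_i=Z_i-\bar Z$. Since $\sum_kg_k=0$, the average $\bar Z$ is a martingale, and its quadratic variation is at most $\|\sigma\|_\infty^2t/N$. Since $g_1+\dots+g_k<0$ for $k<N$, the process $Y$ has a unique invariant law \cite{IPBKF11}. We always start $Y$ from this law and take $\bar Z(0)=0$. The vector $Y$ carries the same information as the vector of market weights.

\subsection{Trading in closed and open markets}
Fix $h>0$ and let $n=n(N)\le N$. As in \cite{CW22,RX20}, the list of constituents is renewed periodically: stock $i$ is \emph{listed} during $[jh,(j+1)h)$ if $r_i(jh)\le n$.

\begin{assumption}\label{ass:setting}
One of the following holds.
\begin{enumerate}
\item[(C)] \emph{Closed market.} We have $n=N$, and $g+\frac12\sigma^2$ attains its maximum only at $u=1$. We put $\gamma=1$, $g_*=g(1)$ and $\sigma_*=\sigma(1)$.
\item[(O)] \emph{Open market.} We have $\log n/\log N\to\gamma\in(0,1)$. We put $g_*=g(0)$ and $\sigma_*=\sigma(0)$.
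\end{enumerate}
\end{assumption}

The condition in (C) is a size effect. It holds, for instance, if $g$ is strictly increasing and $\sigma$ is nondecreasing.

\begin{definition}
Let $c\ge0$. A \emph{strategy} is an adapted right-continuous process $(s_1,\dots,s_N)$ of nonnegative share holdings, not all zero, which has finite variation, vanishes on unlisted stocks, and satisfies
\begin{equation}\label{eqn:selffin}
\sum_iX_i\,\dd s_i^+=e^{-c}\sum_iX_i\,\dd s_i^-,
\end{equation}
where $\dd s_i=\dd s_i^+-\dd s_i^-$ is the Jordan decomposition. Its wealth is $W=\sum_is_iX_i$, and its relative value is
\[
V(t)=\frac{W(t)/W(0)}{\sum_iX_i(t)/\sum_iX_i(0)}.
\]
\end{definition}

A fee at rate $tc$ on purchases and on sales corresponds to $e^{-c}=(1-tc)/(1+tc)$. Multiplying all prices by one positive process changes neither \eqref{eqn:selffin} nor $V$. So the model allows an arbitrary market factor with the same loading for every stock.

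Suppose that the investor moves at once from portfolio weights $\tilde\pi$ to weights $\pi'$. Let $D=\frac12\|\pi'-\tilde\pi\|_1$ be the turnover and $\omega$ the fraction of wealth that remains. The fraction sold is $S=\sum_i(\tilde\pi_i-\omega\pi_i')^+$, and \eqref{eqn:selffin} says that $1-\omega=(1-e^{-c})S$. From $D\le S\le\min\{1,D+1-\omega\}$ we obtain
\begin{equation}\label{eqn:cost}
(1-e^{-c})D\le-\log\omega\le\min\{c,e^{2c}D\}.
\end{equation}

\section{The portfolio optimization problem}\label{sec:problem}

\subsection{The optimal growth rate}

\begin{problem}[Growth net of transaction costs]
The growth rate of a strategy is $\limsup_{t\to\infty}\frac1t\E\log V(t)$. Find its supremum $\lambda_N(c)$ over all strategies.
\end{problem}

The solution involves the constants
\begin{equation}\label{eqn:constants}
\begin{aligned}
\alpha&=-\frac{2g_*}{\sigma_*^2}, & m_*&=g_*+\frac{\sigma_*^2}2=\frac{\sigma_*^2}2(1-\alpha),\\
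H&=\frac{\sigma_*^2}2\max\{1,(1-\alpha)^2\},\qquad & \beta&=\frac{\sigma_*^2}{2H}.
\end{aligned}
\end{equation}
In the open market $\alpha>0$ is the Pareto exponent of the large stocks. In the closed market $\alpha<0$, and $|\alpha|$ is the Pareto exponent of the small stocks (see Proposition \ref{prop:pareto}).

\begin{theorem}\label{thm:value}
Under Assumptions \ref{ass:stable} and \ref{ass:setting}, for each fixed $c\ge0$,
\[
\lambda_N(c)=m_*-\frac{cH}{\log n}+o\Big(\frac1{\log n}\Big)\qquad\text{as }N\to\infty.
\]
\end{theorem}

The lower bound comes from an explicit rule.

\begin{theorem}\label{thm:rule}
Under the same assumptions, fix $c\ge0$ and $\delta\in(0,\frac12)$, and let
\[
k=\lceil n^{(1-\delta)\beta}\rceil,\qquad T=h\Big\lfloor\frac{(1-2\delta)\log n}{Hh}\Big\rfloor.
\]
At the times $0,T,2T,\dots$, rebalance to equal weights on the $k$ smallest stocks in case {\rm(C)}, and on the $k$ largest in case {\rm(O)}. In between, trade only when a stock that is held leaves the list, and then exchange it for the largest stock. The growth rate of this strategy is at least
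\[
m_*-\Big(\frac{cH}{1-2\delta}+o(1)\Big)\frac1{\log n}.
\]
\end{theorem}

\begin{remark}
In the closed market $m_*>0$, so a sufficiently large market can be outperformed at any level of cost. The portfolio of Theorem \ref{thm:rule} is then functionally generated by
\[
\varphi(\mathbf{p})=\frac1k\sum_{j>N-k}\log p_{(j)},
\]
where $p_{(1)}\ge\dots\ge p_{(N)}$ are the ranked market weights. This function is exponentially concave, because $e^\varphi$ is a minimum of geometric means. It has one summand for each rank, a form suggested in the conclusion of \cite{CW22}.
\end{remark}

\begin{remark}
The constant $H=\frac12\sigma_*^2+\frac12\sigma_*^2(\alpha(\alpha-2))^+$ can be read as the sum of two effects. The first term is the speed at which a buy-and-hold portfolio concentrates. The second measures how fast its capital drifts out of the tail in which it was invested. In an open market with $\alpha\le2$ the second term vanishes, so changes of constituents cost nothing at order $1/\log n$.
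\end{remark}

\begin{example}
Let $\sigma$ be constant and $g(u)=\sigma^2(u-\frac12)$. In the closed market $\alpha=-1$ and $\lambda_N(c)=\sigma^2-(2\sigma^2c+o(1))/\log N$. For small $\delta$ the rule holds roughly the $N^{1/4}$ smallest stocks for a time $(\log N)/(2\sigma^2)$. In the open market $\alpha=1$ and $m_*=0$.
\end{example}

\subsection{Trading at a fixed frequency}
A \emph{portfolio map} is a Borel function $\pi$ of the current market weights whose values are probability vectors supported on the $n$ largest stocks. It defines a strategy by rebalancing to $\pi$ at every time $jh$. This class contains the long-only functionally generated portfolios of the listed stocks. It also contains the \emph{index tracking portfolio}, which weights the $n$ largest stocks by capitalization. Let $\lambda_N^{\mathrm{map}}(c)$ be the supremum of the growth rate over all portfolio maps.

\begin{theorem}\label{thm:maps}
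Suppose that Assumptions \ref{ass:stable} and \ref{ass:setting} hold and that $\sigma$ is constant. Fix $c>0$ and $h>0$.
\begin{enumerate}
\item[(i)] If $\alpha\ne1$, then $\limsup_{N\to\infty}\lambda_N^{\mathrm{map}}(c)<m_*$.
\item[(ii)] If $\alpha=1$, then both $\lambda_N^{\mathrm{map}}(c)$ and the growth rate of the index tracking portfolio converge to $m_*=0$.
\end{enumerate}
\end{theorem}

Under these hypotheses, the index of an open market can therefore be beaten after costs by a nonvanishing margin exactly when Zipf's law fails. In that case the rule of Theorem \ref{thm:rule} beats every portfolio map traded at interval $h$ by such a margin, however the map is optimized.

\section{Tails of the capital distribution}\label{sec:tails}

From now on Assumptions \ref{ass:stable} and \ref{ass:setting} are in force, $N$ is large, and $L=\log N$. An event depending on $N$ is called \emph{likely} if, for some $\zeta>0$, its complement has probability at most $N^{-\zeta}$ for all large $N$. The letter $C$ denotes constants depending only on $g,\sigma,h,c$ and $\gamma$. The exponent $\zeta$, the threshold for $N$ and the $o(1)$ terms may also depend on auxiliary parameters such as $\eta$ and $A$, but never on the strategy.

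\begin{lemma}\label{lem:bulk}
The variable $\max_i|Y_i(0)|$ is integrable. For $\eta,A>0$ there is $\zeta\in(0,1]$ for which it is likely that, for all $t\le AL$:
\begin{enumerate}
\item[(i)] $\max_i|Y_i(t)|\le CL$ and $|\bar Z(t)|\le1/L$;
\item[(ii)] at most $N^{1-\zeta}$ stocks have $|\alpha Y_i(t)|\ge\eta L$;
\item[(iii)] $|Z_i(t)-Z_i(t')|\le\eta L$ for all $i$ and all $t'\in[(t-h)^+,t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:bulk}.
\end{proof}

Since $\log\sum_iX_i=\bar Z+\log\sum_ie^{Y_i}$ and $Y$ is stationary, the first assertion gives
\begin{equation}\label{eqn:VW}
\E\log V(t)=\E\log\big(W(t)/W(0)\big).
\end{equation}
When (ii) holds, the Lipschitz property of $g$ and $\sigma$ gives
\begin{equation}\label{eqn:coeff}
\alpha Y_i(t)\ge\eta L\quad\Longrightarrow\quad|g_{r_i(t)}-g_*|+|\sigma_{r_i(t)}-\sigma_*|\le CN^{-\zeta}.
\end{equation}
Stocks in the tail can thus be compared with the processes
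\[
\tilde Z_i(t)=Z_i(0)+g_*t+\sigma_*B_i(t),
\]
which are independent given $\mathcal{F}_0$.

\begin{lemma}\label{lem:coupling}
Let $\eta,A>0$. It is likely that, for every $i$ and $T\le AL$ such that $\alpha\tilde Z_i\ge\eta L$ on $[0,T]$, we have $|Z_i-\tilde Z_i|\le1/L$ on $[0,T]$.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:coupling}.
\end{proof}

The exponent $\alpha$ is known to govern the tails of the mean-field equilibrium \cite{JR15}. We need the corresponding statement in the finite market, at ranks that are a power of $N$. We prove it directly, since the invariant law is not explicit for general $\sigma$.

\begin{proposition}\label{prop:pareto}
Let $\eta,A>0$ and $b\in(0,1)$. It is likely that, for all $t\le AL$:
\begin{enumerate}
\item[(i)] $\sum_ie^{\alpha Z_i(t)}\le N^{1+\eta}$;
\item[(ii)] at least $N^b$ stocks have $\alpha Z_i(t)\ge(1-b-\eta)L$.
\end{enumerate}
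\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:pareto}.
\end{proof}

\begin{lemma}\label{lem:listed}
In case {\rm(O)}, for $\eta,A>0$, it is likely that at all $t\le AL$ every listed stock has $e^{\alpha Z_i(t)}\ge N^{1-\eta}/n$ and satisfies the conclusion of \eqref{eqn:coeff} for some $\zeta>0$. In both cases,
\begin{equation}\label{eqn:frictionless}
\E\int_0^h\max_{i\text{ listed}}m_{r_i(t)}\,\dd t\le m_*h+o(1/L).
\end{equation}
\end{lemma}
\begin{proof}
In case (O) we may assume $\eta<(1-\gamma)/2$. Apply Proposition \ref{prop:pareto}(ii) with $b=\gamma+\eta/4$ and error $\eta/4$. At each renewal date the $n$ largest stocks then have $\alpha Z_i\ge(1-\gamma-\eta/2)L$. By Lemma \ref{lem:bulk}(iii) they keep $\alpha Z_i\ge(1-\gamma-3\eta/4)L$ until the next renewal. This gives the first bound, and \eqref{eqn:coeff} applies. As the $m_k$ are bounded, \eqref{eqn:frictionless} follows. In case (C) it follows from $m_k\le m_*+C/N$.
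\end{proof}

\section{Analysis of the optimal growth rate}\label{sec:analysis}

We estimate the expected change of $\log W$ over one block $[0,T]$, where $T$ is a multiple of $h$. After subtracting $\bar Z(jT)$ from all log prices, the market started at time $jT$ is again a stationary solution of \eqref{eqn:sde}. So the estimates apply to every block $[jT,(j+1)T]$.

\subsection{An additive bound on the wealth}
Let $c>0$ and fix a small $\eta\in(0,H)$. Put
\[
\varepsilon=\frac{c}{\log(1+nN^{5\eta})},
\]
and assign to a stock of log size $z$ the reference holding
\[
\theta(z)=N^{-3\eta}\times
\begin{cases}
(e^{\alpha z}+N^{-\eta})/N, & \alpha<0,\\
(n+N^{1-\eta}e^{-\alpha z})^{-1}, & 0<\alpha<2,\\
e^{\alpha z}/N, & \alpha\ge2.
\end{cases}
\]
The function $\ell=\log\theta$ satisfies $|\ell'|\le|\alpha|$ and $|\ell''|\le\alpha^2$. By It\^o's formula, the drift of $\theta(Z_i)^\varepsilon(e^{-m_*t}X_i)^{1-\varepsilon}$, divided by its value, is
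\begin{equation}\label{eqn:Lambda}
\begin{split}
\Lambda_i&=m_r-m_*+\varepsilon K_i+\tfrac12\varepsilon^2\sigma_r^2(1-\ell')^2,\\
K_i&=m_*-(1-\ell')(g_r+\sigma_r^2)+\tfrac12\sigma_r^2\ell'',
\end{split}
\end{equation}
where $r=r_i$ and the derivatives of $\ell$ are evaluated at $Z_i$.

\begin{lemma}\label{lem:reference}
For $A>0$ it is likely that, at all $t\le AL$,
\begin{equation}\label{eqn:ref1}
\sum_i\theta(Z_i)\le N^{-\eta},
\end{equation}
and every listed stock satisfies
\begin{equation}\label{eqn:ref2}
\theta(Z_i)\ge N^{-4\eta}/n,\qquad\Lambda_i\le-\varepsilon(H-\eta).
\end{equation}
\end{lemma}
\begin{proof}
Proposition \ref{prop:pareto}(i) gives \eqref{eqn:ref1} in all three cases. Let $\hat\alpha=0$ if $0<\alpha<2$, and $\hat\alpha=\alpha$ otherwise. Substituting $(g_*,\sigma_*,\hat\alpha,0)$ for $(g_r,\sigma_r,\ell',\ell'')$ in $K_i$ gives
\begin{equation}\label{eqn:minusH}
-\tfrac12\sigma_*^2\big(1+\hat\alpha(\alpha-2)\big)=-H.
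\end{equation}

In case (O), apply Lemma \ref{lem:listed} with $\eta/2$. Every listed stock has $N^{1-\eta}e^{-\alpha Z_i}\le nN^{-\eta/2}$. This gives the lower bound on $\theta(Z_i)$, as well as $\ell'=\hat\alpha+o(1)$ and $\ell''=o(1)$. The coefficients of the stock are within $CN^{-\zeta}=o(\varepsilon)$ of $g_*$ and $\sigma_*$. Hence $\Lambda_i=-\varepsilon(H+o(1))$.

In case (C) the lower bound on $\theta$ holds by definition. Let $u_0\in(\frac12,1)$. By Lemma \ref{lem:bulk}(ii), a stock with $r_i\ge u_0N$ has $\alpha Y_i>-\eta L/2$, since otherwise all larger stocks would have $\alpha Y_j\le-\eta L/2$ too. For such a stock $\ell'=\alpha+o(1)$ and $\ell''=o(1)$. If $u_0$ is close enough to $1$, then \eqref{eqn:minusH} gives $K_i\le-H+\eta/2$. Together with $m_r\le m_*+C/N$, this proves the bound on $\Lambda_i$. For $r_i<u_0N$, condition (C) bounds $m_r-m_*$ above by a negative constant, and the other terms of $\Lambda_i$ are $O(\varepsilon)$.
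\end{proof}

\begin{proposition}\label{prop:upper}
Let $A>0$ and $T=h\lceil AL/h\rceil$. For large $N$, every strategy satisfies
\[
\E\log\frac{W(T)}{W(0)}\le\big(m_*-\varepsilon(H-\eta)\big)T+C.
\]
\end{proposition}
\begin{proof}
Write $x_i=e^{-m_*t}s_iX_i/W(0)$ for the discounted holdings, and put $\hat W=\sum_ix_i$ and $\theta_i=\theta(Z_i)$. Let $\tau_0$ be the first time at which \eqref{eqn:ref1} or \eqref{eqn:ref2} fails, and let
\[
\tau=\tau_0\wedge\inf\{t:\hat W(t)>N^\eta\}.
\]
Before $\tau_0$, listed stocks have $m_{r_i}-m_*\le C\varepsilon$, by \eqref{eqn:Lambda} and \eqref{eqn:ref2}. Trading does not increase $\hat W$, so $e^{-C\varepsilon t}\hat W(t)$ stopped at $\tau_0$ is a supermartingale. Since $\varepsilon T$ is bounded in $N$, the maximal inequality and Lemma \ref{lem:reference} show that $\{\tau>T\}$ is likely.

Consider the additive function
\[
\Psi=\sum_i\psi_i,\qquad\psi_i=\theta_i^\varepsilon(x_i+\theta_i)^{1-\varepsilon}.
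\]
Before $\tau$ we have $x_i/\theta_i\le nN^{5\eta}$ for every $i$, and the same holds for the left limits at $\tau$. By the choice of $\varepsilon$, in this range
\begin{equation}\label{eqn:marginal}
e^{-c}\le\frac1{1-\varepsilon}\frac{\partial\psi_i}{\partial x_i}=\Big(1+\frac{x_i}{\theta_i}\Big)^{-\varepsilon}\le1,\qquad e^{-c}x_i\le\psi_i\le x_i+\theta_i.
\end{equation}
The upper bounds hold for all $x_i\ge0$, and a sale keeps $x_i/\theta_i$ in the range. Thus a unit purchased adds at most $1-\varepsilon$ to $\Psi$, while a unit sold removes at least $(1-\varepsilon)e^{-c}$. By \eqref{eqn:selffin}, no trade during $(0,\tau]$, continuous or discrete, increases $\Psi$.

Next we bound the drift. Put $w_i=x_i/(x_i+\theta_i)$. Apart from the trading terms,
\begin{align*}
\dd\log\psi_i={}&(1-\varepsilon)w_i(\dd Z_i-m_*\dd t)+\big(1-(1-\varepsilon)w_i\big)\,\dd\ell(Z_i)\\
&+\tfrac12(1-\varepsilon)w_i(1-w_i)\sigma_{r_i}^2(1-\ell')^2\,\dd t.
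\end{align*}
So the drift of $\psi_i$ is $\psi_i$ times a polynomial in $w_i$ of degree at most two. This polynomial has bounded coefficients and equals $\Lambda_i$ at $w_i=1$. Because $\psi_i(1-w_i)\le\theta_i$, the drift is at most $\Lambda_i\psi_i+C\theta_i$. For an unlisted stock $\psi_i=\theta_i$, and $\Lambda_i$ is bounded. Summing over $i$, we find that before $\tau$ the drift of $\Psi$ is at most
\[
-\varepsilon(H-\eta)\Psi+CN^{-\eta}.
\]

Put $v=e^{-\varepsilon(H-\eta)T}$, which is bounded away from zero as $N\to\infty$. On $\{\tau>0\}$ we have $\Psi(0)\le2$. Stopping $e^{\varepsilon(H-\eta)t}\Psi(t)$ at $T\wedge\tau$ and using Fatou's lemma gives
\[
\E[\Psi(T);\tau>T]\le2v+CN^{-\eta}T\le3v.
\]
By \eqref{eqn:marginal}, $\E[\hat W(T);\tau>T]\le3e^cv$. Jensen's inequality now yields
\begin{align*}
\E\log\hat W(T)&\le\E\log\big(\hat W(T)\one_{\{\tau>T\}}+v\big)+\E\big[\log^+(\hat W(T)/v);\tau\le T\big]\\
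&\le\log v+\log(3e^c+1)+\PP(\tau\le T)^{1/2}\,\big\|\log^+(\hat W(T)/v)\big\|_2.
\end{align*}
The expected returns are bounded, so $\E\hat W(T)\le e^{CT}$ and the last norm is $O(L)$. The last term therefore tends to zero.
\end{proof}

\subsection{Performance of the equal-weighted rule}

\begin{proof}[Proof of Theorem \ref{thm:rule}]
Let $I$ be the set of the $k$ stocks bought at time $0$. In both cases these are the stocks with the largest values of $\alpha Z_i(0)$. Fix $\eta>0$, small in terms of $\delta$. Since $\log k/L\to(1-\delta)\beta\gamma\in(0,1)$, Proposition \ref{prop:pareto}(ii) makes it likely that
\[
\alpha Z_i(0)\ge L-\log k-\eta L,\qquad i\in I.
\]
We count only the wealth held in stocks for which the event
\[
E_i=\big\{|\sigma_*B_i(t)-\sigma_*^2t|\le\eta L\text{ for all }t\le T\big\}
\]
occurs. Note that
\[
\alpha(g_*+\sigma_*^2)=-\tfrac12\sigma_*^2\alpha(\alpha-2)\ge-(1-\beta)H.
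\]
Hence, for $i\in I$ and $t\le T$, on $E_i$ we have
\begin{align*}
\alpha\tilde Z_i(t)&\ge L-\log k-(1-\beta)HT-C\eta L\\
&\ge L-(1-\delta/2)\log n\ \ge\ \delta L/2.
\end{align*}
By Lemma \ref{lem:coupling}, it is likely that all these stocks satisfy $|Z_i-\tilde Z_i|\le1/L$ on $[0,T]$. In case (O), Proposition \ref{prop:pareto}(i) then bounds their ranks by
\[
e^{-\alpha Z_i(t)}\sum_je^{\alpha Z_j(t)}\le2N^\eta n^{1-\delta/2}<n.
\]
So they stay listed and are not sold before $T$. It is therefore likely that
\begin{equation}\label{eqn:lower}
\frac{W(T-)}{W(0)}\ge e^{m_*T-1/L}\,\frac1k\sum_{i\in I}\xi_i,\qquad\xi_i=e^{\sigma_*B_i(T)-\sigma_*^2T/2}\,\one_{E_i}.
\end{equation}

The $\xi_i$ are i.i.d.\ and independent of $I$. By Girsanov's theorem,
\[
\E\xi_1=\PP\Big(\max_{t\le T}|\sigma_*B_1(t)|\le\eta L\Big)\to1.
\]
Also $\xi_i\le N^\eta e^{\sigma_*^2T/2}\le N^\eta n^{(1-2\delta)\beta}$, so the average in \eqref{eqn:lower} has variance at most $N^\eta n^{-\delta\beta}$. By Chebyshev's inequality it is likely to exceed $\E\xi_1-1/L$. The rebalancing at $T$ lowers $\log W$ by at most $c$, by \eqref{eqn:cost}. Thus on a likely event
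\[
\log\big(W(T)/W(0)\big)\ge m_*T-c-o(1).
\]

It remains to control the complement. Over each interval $(jh,(j+1)h]$, Jensen's inequality bounds the change of $\log W$ below by $\sum_i\pi_i\,(Z_i((j+1)h)-Z_i(jh))-c$, where $\pi$ is the vector of portfolio weights at $jh$. This has $L^2$ norm at most $C$. So the negative part of $\log(W(T)/W(0))$ has $L^2$ norm $O(L)$, and by the Cauchy--Schwarz inequality the complement changes the expectation by $o(1)$. By \eqref{eqn:VW}, the growth rate is at least $m_*-(c+o(1))/T$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
The lower bound follows from Theorem \ref{thm:rule} by letting $\delta\downarrow0$. For $c=0$ the upper bound follows from \eqref{eqn:frictionless}, because the drift of $\log W$ is at most the largest expected return of a listed stock. For $c>0$, sum Proposition \ref{prop:upper} over consecutive blocks; an incomplete block contributes at most $CT$. By \eqref{eqn:VW},
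\[
\lambda_N(c)\le m_*-\varepsilon(H-\eta)+\frac{C}{AL}.
\]
Consequently
\[
\liminf_{N\to\infty}\big(m_*-\lambda_N(c)\big)\log n\ge\frac{c(H-\eta)\gamma}{\gamma+5\eta}-\frac CA.
\]
Let $A\to\infty$ and $\eta\downarrow0$.
\end{proof}

\section{Portfolio maps and Zipf's law}\label{sec:maps}

In this section $\sigma$ is constant. Pal and Pitman \cite[Theorem 8]{PP08} proved that the stationary process $Y$ is then reversible, and that its ranked gaps $Y_{(k)}-Y_{(k+1)}$ are independent exponential variables with rates $2N|G(k/N)|/\sigma^2$.

Given a portfolio map, let $\pi$ and $\pi'$ be its values at times $0$ and $h$. Put
\[
R_i=e^{Y_i(h)-Y_i(0)},\qquad R=\sum_i\pi_iR_i,\qquad\hat R=\sum_i\pi_i'/R_i.
\]
The weights just before trading at time $h$ are $\tilde\pi_i=\pi_iR_i/R$. Let $D$ and $\omega$ be as in \eqref{eqn:cost}. By stationarity and \eqref{eqn:VW}, the growth rate of the map is
\begin{equation}\label{eqn:mapgrowth}
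(\E\log R+\E\log\omega)/h.
\end{equation}
Time reversal exchanges $(\pi,R_i,R)$ with $(\pi',1/R_i,\hat R)$. It follows that a map which hardly trades can neither gain nor lose against the market.

\begin{lemma}\label{lem:reversal}
For any sequence of market sizes and portfolio maps, $\E D\to0$ implies $\E\log R\to0$.
\end{lemma}
\begin{proof}
The coefficients of $Y_i$ are bounded uniformly in $N$, so $\E[R_i^{\pm2}\mid\mathcal{F}_0]\le C$. By Jensen's inequality $\E R^{\pm1}\le C$. The same holds for $\hat R$, which has the law of $R$. Since $\sum_i\tilde\pi_i/R_i=1/R$, for $K>1$ we have
\[
\Big|\hat R-\frac1R\Big|\le2KD+\sum_i\frac{\pi_i'}{R_i}\one_{\{R_i<1/K\}}+\frac1R\sum_i\pi_i\one_{\{R_i<1/K\}}.
\]
By reversibility, the first sum has expectation $\E\sum_i\pi_iR_i\one_{\{R_i>K\}}\le C/K$. The second sum also has expectation at most $C/K$. As $K$ is arbitrary and $R^{\pm1}$ are tight, $R\hat R\to1$ in probability. Both $\log R$ and $\log\hat R$ are bounded in $L^2$, so $2\E\log R=\E\log(R\hat R)\to0$.
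\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maps}]
By \eqref{eqn:frictionless}, every portfolio map has $\E\log R\le m_*h+o(1)$.

(i) Suppose that, along a subsequence of $N$, there are maps with growth rates at least $m_*-o(1)$. Then \eqref{eqn:mapgrowth} and \eqref{eqn:cost} force $\E\log R\to m_*h$ and $\E D\to0$. Lemma \ref{lem:reversal} gives $m_*=0$, which means $\alpha=1$.

(ii) The market is open, since $\alpha>0$. By \eqref{eqn:cost}, \eqref{eqn:mapgrowth} and Lemma \ref{lem:reversal}, it suffices to show that $\E D\to0$ for the index tracking portfolio. Put $F(t)=\sum_{k\le n}e^{Y_{(k)}(t)}$.

For $k\le n$ the $k$th gap has mean $(1+o(1))/k$, uniformly in $k$. Hence $Y_{(\lceil un\rceil)}-Y_{(n)}\to\log(1/u)$ in probability for each $u\in(0,1]$. For each fixed $j\ge1$, the ranks in $(2^{-j}n,2^{1-j}n]$ thus contribute at least $(\frac12-o(1))\,ne^{Y_{(n)}}$ to $F$, with probability tending to one. Therefore
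\begin{equation}\label{eqn:boundary}
ne^{Y_{(n)}(h)}/F(h)\to0\quad\text{in probability.}
\end{equation}

At time $h$ the new list has at least the total capitalization of the old one, so only the entering stocks gain weight. Thus $D=\sum_i\pi_i'\one_{\{r_i(0)>n\}}$, and by reversibility $D$ has the law of $\sum_i\pi_i\one_{\{r_i(h)>n\}}$. At most $n$ stocks leave the list, and each has $Y_i(h)\le Y_{(n)}(h)$. Hence, for $K>1$,
\[
\sum_i\pi_i\one_{\{r_i(h)>n\}}\le\sum_i\pi_i\one_{\{R_i<1/K\}}+K\,\frac{ne^{Y_{(n)}(h)}}{F(0)}.
\]
Summing $e^{Y_i(0)}$ over the new list shows that $F(0)\ge F(h)\hat R$. By \eqref{eqn:boundary} and the tightness of $1/\hat R$, the last term tends to zero in probability. The first term on the right has expectation at most $C/K$. Since $D\le1$ and $K$ is arbitrary, $\E D\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the markets studied here, the unavoidable loss from proportional costs is of order $1/\log n$. Its constant, together with an asymptotically optimal portfolio size and rebalancing interval, is determined by two numbers describing one tail of the capital distribution. Several questions lie outside our results.
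\begin{enumerate}
\item[(i)] We give no rate for the $o(1/\log n)$ term, so the formulas need not be accurate for markets of realistic size. A joint limit with $c\to0$ would connect them with the small-cost expansions.
\item[(ii)] We do not treat closed markets whose expected return peaks at an intermediate rank, or open markets that list a fixed fraction of all stocks.
\item[(iii)] The experiments of \cite{CW22} include dividends and defaults, which are absent from \eqref{eqn:sde}. Costs and factor loadings that vary with rank are also excluded.
\item[(iv)] The proof of Theorem \ref{thm:maps} uses reversibility. We do not know whether the theorem holds for rank-dependent volatility.
\end{enumerate}

\appendix
\section{Proofs of the tail estimates}

\subsection{Lemma \ref{lem:bulk}}\label{app:bulk}
\begin{proof}[Proof of Lemma \ref{lem:bulk}]
By Assumption \ref{ass:stable} there is $b_0>0$ with $G(u)\le-b_0\min\{u,1-u\}$. Let $a=b_0/(4\|\sigma\|_\infty^2)$ and
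\[
Q_\pm=\frac1N\sum_ie^{\pm aY_i},\qquad Q=Q_+Q_-=\frac1{N^2}\sum_{i,j}e^{a(Z_i-Z_j)}.
\]
Jensen's inequality gives $Q_\pm\ge1$, so $\sum_ie^{a|Y_i|}\le2NQ$. Define probability vectors $w_k^\pm=e^{\pm aY_{(k)}}/(NQ_\pm)$ and put $d_k=w_k^+-w_k^-$. By It\^o's formula, the drift of $Q$ is at most
\[
Q\Big(a\sum_kd_kg_k+\frac{ab_0}4\Big).
\]

The sequence $w^+$ is nonincreasing and $w^-$ is nondecreasing. With $k_0=\lceil N/2\rceil$, summation by parts gives
\begin{align*}
\sum_kd_kg_k&=\sum_{k<N}(d_k-d_{k+1})NG(k/N)\le-b_0\sum_{k<N}(d_k-d_{k+1})\min\{k,N-k\}\\
&=-b_0\sum_k\big(|w_k^+-w_{k_0}^+|+|w_k^--w_{k_0}^-|\big)\\
&\le-b_0\big(|1-Nw_{k_0}^+|+|1-Nw_{k_0}^-|\big).
\end{align*}
The product of $Nw_{k_0}^+$ and $Nw_{k_0}^-$ is $1/Q$. If $Q\ge4$, one of them is at most $\frac12$, and so $\sum_kd_kg_k\le-b_0/2$. For all values of $Q$, its drift is therefore at most $-\frac14ab_0Q+2ab_0$.

It follows that $\E[Q(t)\mid\mathcal{F}_0]\le e^{-ab_0t/4}Q(0)+8$. By stationarity and Jensen's inequality,
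\[
\E[Q(0)\wedge K]\le\E\big[(e^{-ab_0t/4}Q(0)+8)\wedge K\big].
\]
Letting $t\to\infty$ and then $K\to\infty$ gives $\E Q(0)\le8$. In particular $\max_i|Y_i(0)|$ is integrable.

The process $Q(t)+2ab_0(AL-t)$ is a nonnegative supermartingale on $[0,AL]$. Take $\zeta=\min\{1,a\eta/(2|\alpha|)\}$. By the maximal inequality, it is likely that $\sum_ie^{a|Y_i(t)|}\le N^{1+\zeta}$ for all $t\le AL$. This gives (ii) and $\max_i|Y_i|\le2L/a$. Doob's inequality bounds the probability that $|\bar Z|$ exceeds $1/L$ on $[0,AL]$ by $CAL^3/N$, which completes (i). Finally, the coefficients in \eqref{eqn:sde} are bounded. By the exponential martingale inequality, a given $Z_i$ oscillates by more than $\eta L$ on a given interval of length $2h$ with probability at most $Ce^{-\eta^2L^2/C}$. A union bound proves (iii).
\end{proof}

\subsection{Lemma \ref{lem:coupling}}\label{app:coupling}
\begin{proof}[Proof of Lemma \ref{lem:coupling}]
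Let $\rho$ be the first time at which one of the statements of Lemma \ref{lem:bulk}, with $\eta/2$ in place of $\eta$, fails. Then $\{\rho>AL\}$ is likely. Define
\[
J_i(t)=\int_0^{t\wedge\rho}\one_{\{\alpha Y_i\ge\eta L/2\}}\big[(g_{r_i}-g_*)\,\dd u+(\sigma_{r_i}-\sigma_*)\,\dd B_i(u)\big].
\]
By \eqref{eqn:coeff} the integrands are bounded by $CN^{-\zeta}$. The exponential martingale inequality and a union bound make it likely that $|J_i|\le1/L$ on $[0,AL]$ for all $i$.

On these events, suppose that $\alpha\tilde Z_i\ge\eta L$ on $[0,T]$. We have $Z_i-\tilde Z_i=J_i$ until $\alpha Y_i$ first reaches $\eta L/2$. If this happened by time $T$, then at that time $\alpha Y_i\ge\eta L-2|\alpha|/L>\eta L/2$, a contradiction.
\end{proof}

\subsection{Proposition \ref{prop:pareto}}\label{app:pareto}
\begin{proof}[Proof of Proposition \ref{prop:pareto}]
It suffices to prove each statement for $Y$ at one deterministic time, with an arbitrarily small error in the exponent. Stationarity and a union bound then give it at all multiples of $h$ in $[0,AL]$. Parts (i) and (iii) of Lemma \ref{lem:bulk} extend it to $Z$ and to the times in between.

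Put $\nu=|\alpha|\sigma_*$, so that $\alpha g_*=-\nu^2/2$. Fix a small $\eta>0$, and let $\rho$ be the first time at which one of the statements of Lemma \ref{lem:bulk} fails.

(i) Let $q\in(0,1)$, $\kappa=q(1-q)\nu^2/4$ and $\Phi=\sum_ie^{q\alpha Z_i}$. Before $\rho$, a term with $\alpha Y_i\ge\eta L$ has drift equal to $-2\kappa+o(1)$ times its value, by \eqref{eqn:coeff}. Every other term is at most $2N^\eta$. So the drift of $\Phi$ is at most $-\kappa\Phi+CN^{1+\eta}$. On $\{\rho>0\}$ we have $\Phi(0)\le N^{C_0}$ for a constant $C_0$. With $T=C_0L/\kappa$, stopping $e^{\kappa t}\Phi(t)$ at $T\wedge\rho$ gives
\[
\E[\Phi(T);\rho>T]\le1+CN^{1+\eta}/\kappa.
\]
By Markov's inequality it is likely that $\Phi(T)\le N^{1+2\eta}$ and $\rho>T$. In that case
\[
\sum_ie^{\alpha Y_i(T)}\le2\Phi(T)^{1/q}\le2N^{(1+2\eta)/q}.
\]
The exponent can be made arbitrarily close to $1$.

(ii) We first show that many stocks lie in the tail. The martingales $M_i=\alpha\int_0^\cdot\sigma_{r_i}\dd B_i$ are orthogonal, and $v_0t\le\langle M_i\rangle(t)\le v_1t$ for constants $v_0,v_1>0$. By Knight's theorem \cite[Theorem V.1.9]{RY99}, applied conditionally on $\mathcal{F}_0$, we have $M_i=\hat B_i(\langle M_i\rangle)$ for Brownian motions $\hat B_i$ that are independent of each other and of $\mathcal{F}_0$. Put $K=5+|\alpha|\,\|g\|_\infty$ and consider the events
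\[
\big\{\hat B_i(v)\ge K\eta L\text{ for all }v\in[v_0\eta L,v_1\eta L]\big\}.
\]
Each has probability at least $N^{-C\eta}$. Indeed, it suffices that $\hat B_i(v_0\eta L)\ge(K+1)\eta L$ and that the path then moves by at most $\eta L$.

It is likely that $\rho>\eta L$, and then at least $N/2$ stocks have $\alpha Y_i(0)\ge-\eta L$. Each of these whose event occurs has $\alpha Y_i(\eta L)\ge3\eta L$. Chebyshev's inequality for the binomial distribution and stationarity now make it likely that
\begin{equation}\label{eqn:seed}
\#\{i:\alpha Y_i(0)\ge3\eta L\}\ge N^{1-C_1\eta},
\end{equation}
where $C_1$ does not depend on $\eta$.

We next let some of these stocks climb. Put $d=1-b-(C_1+2)\eta$, which is positive for small $\eta$, and $T=2dL/\nu^2$. The events
\[
\big\{|\alpha\sigma_*B_i(t)-\nu^2t|\le\eta L\text{ for all }t\le T\big\}
\]
are independent of each other and of $\mathcal{F}_0$. By Girsanov's theorem, each has probability at least $\frac12e^{-\nu^2T/2-\eta L}=\frac12N^{-d-\eta}$. Among the stocks in \eqref{eqn:seed}, the conditional expected number of successes is at least $\frac12N^{b+\eta}$, so it is likely that there are at least $N^b$. A successful stock has $\alpha\tilde Z_i(t)\ge2\eta L+\nu^2t/2$ on $[0,T]$. By Lemmas \ref{lem:coupling} and \ref{lem:bulk}(i), it is likely that all of them have $\alpha Y_i(T)\ge dL$. Since $d\to1-b$ as $\eta\downarrow0$, the proof is complete.
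\end{proof}

\end{document}
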